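\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ur}{\underline{r}}
\newcommand{\Draw}{\mathsf{Draw}}
\newcommand{\Point}{\mathsf{Point}}

\title{Constrained Log-Concave Sampling in $\tilde O(\eps^{-1/2})$ Expected Queries\\ without Slater's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sampling from the Kullback--Leibler (KL) projection of a log-concave distribution onto expectation constraints given by convex inequalities and affine equalities. For this task, Chamon, Karimi, and Korba bound the averaged KL error of primal-dual Langevin Monte Carlo (PD-LMC) by $\eps$ after order $\eps^{-2}$ iterations, assuming Slater's condition and bounds along the trajectory. We give a primal-dual sampler whose output has KL error $\eps$ after $\tilde O(\eps^{-1/2})$ function evaluations in expectation, with polynomial dependence on the dimension and the number of constraints. It applies to every problem of finite value. No Slater point, Lagrange multiplier, smoothness, Lipschitz bound, or log-Sobolev inequality is needed. We prove that every algorithm needs $\Omega(\eps^{-1/2+4/(d+3)})$ expected queries in dimension $d\ge6$, so the exponent $1/2$ is the best that holds in all dimensions. A second sampler satisfies all constraints exactly using $\tilde O(\eps^{-1})$ evaluations. We also show that the published bound fails for single-particle PD-LMC, whose bias need not vanish with the step size.
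\end{abstract}

\section{Introduction}

A probabilistic model often has to be adjusted to meet requirements on its moments or its support. A canonical adjustment is the closest distribution, in KL divergence, that meets them. Given a target $\pi\propto e^{-f}$ on $\R^d$, the task is then to sample from the solution $\mu^\star$ of
\begin{equation}\label{P}\tag{P}
P^\star=\min_{\mu}\ \KL(\mu\|\pi)\quad\text{subject to}\quad
\E_\mu[g_i]\le0\ \ (i\le I),\qquad \E_\mu[h_j]=0\ \ (j\le J).
\end{equation}
Here $\mu$ ranges over the probability measures that integrate $g$ and $h$.

Chamon, Karimi, and Korba~\cite{CKK} proposed PD-LMC for~\eqref{P}. Their main result~\cite[Thm.~3.3]{CKK} concerns convex $f,g$ and affine $h$. It states that the KL error, averaged over $K$ iterations, is $\tilde O(K^{-1/2})$. It assumes strict feasibility, which excludes support constraints. Its constants involve the Lagrange multipliers and the size of the gradients and dual iterates along the run. Moreover, the constraints hold only approximately.

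This paper keeps the convexity hypothesis and removes the others. Write $n=I+J\ge1$ and let $C\ge1$ be an upper bound on $P^\star$. We measure cost in calls to a standard log-concave sampler, each of which takes $\tilde O(d^3)$ evaluations of $(f,g,h)$. Our contributions, summarized in Table~\ref{T:summary}, are:
\begin{itemize}
\item a sampler with KL error $\eps$ that makes $\tilde O((n+d)C+n^2/\sqrt\eps)$ calls in expectation (Theorem~\ref{T:main}). In terms of an expected budget $K$, the error decays as $\tilde O(K^{-2})$;
\item a sampler with KL error $\eps$ whose output law is \emph{exactly} feasible, using $\tilde O((n+d)C+n/\eps)$ calls (Theorem~\ref{T:exact});
\item a lower bound showing that the exponent $1/2$ cannot be improved uniformly in $d$, even for a Gaussian target and one smooth constraint (Theorem~\ref{T:lower});
\item a counterexample to the single-particle form of~\cite[Thm.~3.3]{CKK}, which is why we change the algorithm (Proposition~\ref{T:bias}).
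\end{itemize}

\begin{table}[t]
\centering\small
\caption{Dependence of the cost on the KL accuracy $\eps$. The last three rows count expected queries.}\label{T:summary}
\begin{tabular}{llll}
\hline
Method & Hypotheses & Cost & Guarantee\\
\hline
PD-LMC, exact dual gradients~\cite{CKK} & convex, Slater, trajectory bounds & $\eps^{-2}$ & averaged\\
Dual LMC~\cite[Thm.~3.6]{CKK} & log-Sobolev, smooth, Slater, & $\tilde O(\eps^{-3})$ & averaged\\
 & bounded $g$, $J=0$ & &\\
Theorem~\ref{T:main} & convex, $P^\star<\infty$ & $\tilde O(\eps^{-1/2})$ & output law\\
Theorem~\ref{T:exact} & convex, $P^\star<\infty$ & $\tilde O(\eps^{-1})$ & exactly feasible\\
Any algorithm (Theorem~\ref{T:lower}) & convex, smooth, Slater & $\Omega(\eps^{-\frac12+\frac4{d+3}})$ &\\
\hline
\end{tabular}
\end{table}

\section{Problem formulation}

\subsection{Background on log-concave sampling}\label{S:background}

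Let $\mu\propto e^{-U}$ be log-concave, with mean $\bar x_\mu$ and covariance $\Sigma_\mu$. We call $(z,\Sigma)$ a \emph{frame} for $\mu$ if
\[
\|\Sigma_\mu^{-1/2}(z-\bar x_\mu)\|\le1/20
\quad\text{and}\quad
\Sigma_\mu/100\preceq\Sigma\preceq100\,\Sigma_\mu .
\]
We use the following result of Kook and Vempala~\cite[Thm.~1.6 and Problem~2.1]{KV}. Suppose that $\{U\le\min U+10d\}$ contains the unit ball around a known point $x_0$ and that $\E_\mu\|x-x_0\|^2\le R^2$. Then a sample within total variation $\delta$ of $\mu$ can be produced with $\tilde O(d^2\max(R^2,d))\operatorname{polylog}(1/\delta)$ evaluations of $U$ in expectation.

A frame provides coordinates in which these hypotheses hold with $R^2=O(d)$ (Appendix~\ref{X:tools}). Given a frame, one sample therefore costs
\[
Q(\delta)=d^3\operatorname{polylog}(d/\delta)
\]
expected evaluations. Any other sampler with this type of guarantee may be substituted.

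\subsection{Constrained sampling}

\begin{assumption}\label{A:convex}
The functions $f,g_i:\R^d\to\R$ are convex, the $h_j$ are affine, and $e^{-f}$ is integrable. Some feasible $\mu^\dagger$ has $\KL(\mu^\dagger\|\pi)\le C$, where $C\ge1$ is known.
\end{assumption}

This is the convex setting of~\cite{CKK}, with the Slater margin allowed to be zero. For instance, it covers the constraint $\E_\mu[\max(s,0)]\le0$ for a convex $s$ with $\pi(s\le0)>0$. This confines $\mu$ to $\{s\le0\}$, and in general it has no Lagrange multiplier. Such constraints can be combined freely with moment constraints.

We also need access to the unconstrained target.

\begin{assumption}\label{A:access}
We know $\Lambda\ge1$ with $|\log\pi(0)|\le\Lambda$ and $e^{-\Lambda}\mathrm I\preceq\Sigma_\pi\preceq e^{\Lambda}\mathrm I$. We can call a \emph{rounding routine} which, given $\delta$, returns a frame for $\pi$ with probability at least $1-\delta$.
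\end{assumption}

Assumption~\ref{A:access} does not involve the constraints and does not restrict $f$. A suitable $\Lambda$ always exists, and our bounds depend on it only through $\log\Lambda$. A frame can be computed from $\tilde O(d)$ samples of $\pi$ (Lemma~\ref{L:frame}), and finding one is the usual rounding step of log-concave sampling~\cite{LV,KV}. If a frame is known, one may take $\Lambda=O(d\log2d)$ in its coordinates.

We normalize $f(0)=0$. We count evaluations of $(f,g,h)$ and work in exact real arithmetic. The auxiliary problems below are finite-dimensional convex programs built from values already queried, and we solve them exactly.

\subsection{Lagrangian duality and primal-dual LMC}\label{S:duality}

Let $\phi=(g,h)$ and $\Theta=\R_+^I\times\R^J$. For $\theta\in\Theta$, define
\[
r_\theta=e^{-\theta^\top\phi},\qquad Z(\theta)=\E_\pi[r_\theta],\qquad U_\theta=f+\theta^\top\phi .
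\]
Each $U_\theta$ is convex. When $Z(\theta)<\infty$, the Lagrangian is minimized by $\mu_\theta=r_\theta\pi/Z(\theta)\propto e^{-U_\theta}$. For every feasible $\mu$,
\begin{equation}\label{E:weak}
0\le\KL(\mu\|\mu_\theta)=\KL(\mu\|\pi)+\theta^\top\E_\mu[\phi]+\log Z(\theta)\le\KL(\mu\|\pi)+\log Z(\theta).
\end{equation}
Hence $Z^\star=\inf_\Theta Z$ lies in $[e^{-C},1]$. We measure dual suboptimality by
\[
\Delta(\theta)=Z(\theta)/Z^\star-1 .
\]
Since $\Theta$ is convex,
\begin{equation}\label{E:mid}
\E_\pi\big(\sqrt{r_\theta}-\sqrt{r_{\theta'}}\big)^2
=Z(\theta)+Z(\theta')-2Z\big(\tfrac{\theta+\theta'}2\big)
\le Z^\star\big(\Delta(\theta)+\Delta(\theta')\big).
\end{equation}
The infimum $Z^\star$ need not be attained, but it still determines the solution.

\begin{proposition}\label{T:duality}
Under Assumption~\ref{A:convex}, $P^\star=-\log Z^\star$ and~\eqref{P} has a unique solution $\mu^\star$. This solution is log-concave, and $\mu_\theta\to\mu^\star$ in total variation as $\Delta(\theta)\to0$.
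\end{proposition}

In particular, restricting~\eqref{P} to measures with finite second moments, as in~\cite{CKK}, changes nothing.

For $J=0$, PD-LMC with step size $\eta$ starts from $\lambda_0=0$ and iterates
\begin{equation}\label{E:pdlmc}
x_{k+1}=x_k-\eta\nabla U_{\lambda_k}(x_k)+\sqrt{2\eta}\,\beta_k,\qquad
\lambda_{k+1}=[\lambda_k+\eta g(x_k)]_+ ,
\end{equation}
with independent standard Gaussian $\beta_k$. The multiplier moves on the same time scale as the particle, so its fluctuations persist as $\eta\to0$.

\begin{proposition}\label{T:bias}
Let $d=1$, $f(x)=x^2/2$, and $g(x)=x$, so that $\mu^\star=\pi$. Let $x_0\sim\pi$ and $0<\eta\le1/200$. Then~\eqref{E:pdlmc} satisfies $\E[x_k^2]+\E[\lambda_k^2]\le8$ for all $k$, and
\[
\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\KL(\mathrm{Law}(x_k)\|\mu^\star)\ge4\cdot10^{-7}.
\]
\end{proposition}

This instance meets the hypotheses of~\cite[Thm.~3.3]{CKK} with $G^2=8$. That theorem would bound the same limit by $88\eta$, a contradiction for small $\eta$. Its proof treats the conditional law of the particle given the multipliers as following a Langevin step. However, conditioning on $\lambda_{k+1}$ also reveals information about $x_k$. The example does not concern the version with exact dual gradients. Both propositions are proved in Appendix~\ref{X:duality}.

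\section{Damped primal-dual Monte Carlo}\label{S:dual}

Fix $\eps\in(0,1)$ and set
\[
\ell=\Big\lceil c_0\log\frac{2ndC\Lambda}{\eps}\Big\rceil,\qquad
\alpha=\frac1{8\ell},\qquad a=\kappa\alpha,\qquad
B=\ell^2d(C+\Lambda),\qquad N(\gamma)=\Big\lceil\frac{40n\ell}{\gamma}\Big\rceil .
\]
Here $\kappa=10^{-12}$, and $c_0$ is a large absolute constant that is chosen last. Thus $\ell$ exceeds any absolute constant we meet, and each fixed polynomial in $n,d,C,\Lambda,\ell,1/\eps$ that we meet is at most $e^{\ell/10}$. Constants in $O(\cdot)$ are absolute and independent of $c_0$. We write $Q=Q(e^{-\ell})$.

Our samplers run independent \emph{attempts} until one returns a point. An attempt may also \emph{abort}. All points come from the following procedure.

\medskip\noindent
$\Draw(\theta)$: run the sampler of Section~\ref{S:background} on $U_\theta$ with accuracy $e^{-\ell}$ and the candidate frame stored for $\theta$. Abort if it returns no point within $e^{\ell/2}Q$ evaluations. Add an independent uniform vector from $[0,e^{-B}]^d$ to its output and call the result $x$. Abort if $U_\theta(x)>B$, and otherwise return $x$.
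\medskip

The perturbation and the last test control the KL divergence on rare failure events. For a \emph{batch} $x_1,\dots,x_N$ drawn at $\theta$, define
\[
\hat Z(u)=\frac1N\sum_{s=1}^Ne^{-u^\top\phi(x_s)},\qquad
\hat G=1-\inf_{u\in\Theta-\theta}\hat Z(u)\in[0,1].
\]
The function $\hat Z(u)$ estimates $Z(\theta+u)/Z(\theta)$. We use the direction
\begin{equation}\label{E:direction}
\hat u=\text{the point of least norm in }\{u\in\Theta-\theta:\ \hat Z(u)\le1-\kappa\hat G\}.
\end{equation}
This set is closed, convex, and nonempty. Algorithm~\ref{Al:dual} takes damped steps along $\hat u$. Its step size does not depend on the scale of the constraints.

\begin{algorithm}[t]
\caption{Damped dual ascent with resolution $\gamma\in[e^{-\ell},\ell^{-4}]$}\label{Al:dual}
\begin{algorithmic}[1]
\State Set $\theta_0=0$, $K_1=\lceil4C/a\rceil$, $K_2=\lceil4\ell/a\rceil$, and $K=K_1+K_2$.
\State Obtain the candidate frame for $\theta_0$ from the rounding routine with $\delta=e^{-\ell}$.
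\For{$k=0,\dots,K-1$}
\State Draw a batch at $\theta_k$, of size $N(\ell^{-4})$ if $k<K_1$ and of size $N(\gamma)$ otherwise.
\State Set $\theta_{k+1}=\theta_k+\alpha\hat u$, with $\hat u$ from~\eqref{E:direction}.
\State Draw $d\ell^4$ more points at $\theta_k$. Store their mean and covariance as the candidate frame for $\theta_{k+1}$.
\EndFor
\State \textbf{return} $\theta_K$ and a fresh batch of size $N(\gamma)$ drawn at $\theta_K$.
\end{algorithmic}
\end{algorithm}

A run is \emph{ideal} if each call $\Draw(\theta)$ is replaced by an independent exact sample from $\mu_\theta$. An ideal run is stopped if $Z(\theta)=\infty$. A batch of size $N(\gamma)$ at $\theta$, with empirical measure $\hat\mu_N$, is \emph{good} if
\begin{equation}\label{E:good}
\Big|\sqrt{\mu_\theta(\phi\in H)}-\sqrt{\hat\mu_N(\phi\in H)}\Big|\le\sqrt\gamma
\quad\text{for all half-spaces }H\subseteq\R^n .
\end{equation}

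\begin{proposition}\label{T:dual}
Algorithm~\ref{Al:dual} makes $O((n+d)C\ell^6+n\ell^3/\gamma)$ calls to $\Draw$. With probability at least $1-3(K+1)e^{-\ell}$, an ideal run is \emph{successful}, meaning that:
\begin{enumerate}
\item[(i)] all batches are good, all candidate frames are frames, and $Z(\theta_k)\le e^{2C}$ for all $k$;
\item[(ii)] $\Delta(\theta_K)\le\gamma\ell^4$, and the returned batch has $\hat G=O(\gamma\ell^5)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{X:dual}. The difficulty is that a step could move mass to a region that the batch has not seen. We exclude this with Pr\'ekopa's theorem, which makes $s\mapsto\int\min(e^{-U_\theta},e^{s-U_{\theta'}})$ log-concave. Two values of this function, both visible in the batch, then control the whole tail of the likelihood ratio.

\subsection{Lazy sampling at the optimal rate}\label{S:lazy}

Dual accuracy $\eps$ costs about $1/\eps$ calls in Proposition~\ref{T:dual}. Most samples do not need this accuracy. A coarse run already certifies most of the region under the graph of the optimal density, and finer runs are needed only for the rest.

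Given the output $\theta$ and the batch of a run with resolution $\gamma$, define the \emph{lower envelope}
\begin{equation}\label{E:envelope}
\begin{gathered}
\mathcal S=\{u\in\Theta-\theta:\ \hat Z(u)\le1+\gamma\ell^4\},\qquad
\sigma(x)=\sup_{u\in\mathcal S}u^\top\phi(x)\in[0,\infty],\\
\ur(x)=r_\theta(x)\,[1-\sigma(x)/\alpha]_+\,\mathbf 1\{U_\theta(x)\le B\}.
\end{gathered}
\end{equation}
Let $L=\lceil\log_4(1/\eps)\rceil$. For $0\le j\le L$, \emph{level} $j$ is an independent run of Algorithm~\ref{Al:dual} with resolution $\gamma_j=4^{-j}/(n\ell^{10})$. Denote its output by $\theta^{(j)}$ and its envelope by $\ur_j$. Put $r_j=r_{\theta^{(j)}}$ and
\[
b_j=\min\Big\{r_j,\ \max_{i\le j}\ur_i\Big\},\qquad A_j=\{(x,t):0<t<b_j(x)\}.
\]
The procedure $\Point(j)$ takes $x=\Draw(\theta^{(j)})$ and $t$ uniform on $(0,r_j(x))$, and returns $(x,t)$ if this pair lies in $A_j$. Otherwise it tries again. It aborts after $\ell$ unsuccessful trials.

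\begin{algorithm}[t]
\caption{Lazy primal-dual sampler (one attempt)}\label{Al:lazy}
\begin{algorithmic}[1]
\For{$j=L,L-1,\dots,1$}
\State With probability $1-2^{-j}$, skip to the next $j$.
\State Compute those of the levels $0,\dots,j$ that have not been computed yet.
\State Call $\Point(j)$ exactly $\ell2^j$ times, and choose $i$ uniformly from $\{1,\dots,\ell\}$.
\State If at least $i$ of the points lie outside $A_{j-1}$, \textbf{return} the $x$-coordinate of the $i$-th such point.
\EndFor
\State Compute level $0$ if necessary, and \textbf{return} the $x$-coordinate of $\Point(0)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{T:main}
Under Assumptions~\ref{A:convex} and~\ref{A:access}, the output law $\hat\mu$ of Algorithm~\ref{Al:lazy} satisfies
\[
\KL(\hat\mu\|\mu^\star)\le\eps .
\]
If $f$ is $m$-strongly convex, then also $\frac m2W_2^2(\hat\mu,\mu^\star)\le\eps$. In expectation, the algorithm makes $O(1)$ calls to the rounding routine and
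\[
O\Big(Q\cdot\Big[(n+d)C\ell^6+\frac{n^2\ell^{13}}{\sqrt\eps}\Big]\Big)
=\tilde O\Big(d^3\Big[(n+d)C+\frac{n^2}{\sqrt\eps}\Big]\Big)
\]
evaluations of $(f,g,h)$.
\end{theorem}

The proof is in Appendix~\ref{X:lazy}. Level $j$ costs about $4^j$ calls and is needed with probability about $2^{-j}$, so the expected cost is about $2^L$. The last envelope has relative $L^2$ error about $2^{-L}$, and the KL divergence is quadratic in this error. The expectation matters: an attempt that reaches level $L$ costs about $1/\eps$.

The constraints enter the bound only through $n$ and $C$. It is therefore uniform over problems with arbitrarily large multipliers, with linearly dependent constraints, or without strict complementarity.

\subsection{Exactly feasible sampling}\label{S:exact}

To meet the constraints exactly, we solve~\eqref{P} on the final batch and resample. With $w$ ranging over the probability simplex, let
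\begin{equation}\label{E:weights}
\hat D=\min_w\Big\{\sum_sw_s\log(Nw_s)-\theta^\top\sum_sw_s\phi(x_s)\ :\ \sum_sw_sg(x_s)\le0,\ \ \sum_sw_sh(x_s)=0\Big\}.
\end{equation}
We set $\hat D=\infty$ if no $w$ is feasible.

\begin{algorithm}[t]
\caption{Exactly feasible sampler (one attempt)}\label{Al:exact}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{Al:dual} with $\gamma=\eps\ell^{-6}$, obtaining $\theta$ and $x_1,\dots,x_N$.
\State Solve~\eqref{E:weights}. Abort if $\hat D>\eps/2$, and otherwise \textbf{return} $x_s$ with probability $w_s$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{T:exact}
Under Assumptions~\ref{A:convex} and~\ref{A:access}, the output law $\hat\mu$ of Algorithm~\ref{Al:exact} satisfies
\[
\E_{\hat\mu}[g]\le0,\qquad\E_{\hat\mu}[h]=0,\qquad\KL(\hat\mu\|\pi)\le P^\star+\eps,\qquad\KL(\hat\mu\|\mu^\star)\le\eps .
\]
If $f$ is $m$-strongly convex, then also $\frac m2W_2^2(\hat\mu,\mu^\star)\le\eps$. In expectation, the algorithm makes $O(1)$ calls to the rounding routine and $O(Q\cdot[(n+d)C\ell^6+n\ell^9/\eps])$ evaluations.
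\end{theorem}

The proof is in Appendix~\ref{X:exact}. In particular, support constraints hold almost surely and prescribed means are matched without bias.

\section{A lower bound}\label{S:lower}

\begin{theorem}\label{T:lower}
Fix $d\ge6$, $f(x)=\|x\|^2/2$, $I=1$, and $J=0$. Consider a randomized algorithm that adaptively queries the value and the derivatives of $g$ at points of its choice. Suppose its output law satisfies $\KL(\hat\mu\|\mu^\star)\le\eps$ for every smooth $g$ such that $0\preceq\nabla^2g\preceq3\mathrm I$, Slater's condition holds, and $P^\star\le1/2$. Then, for all sufficiently small $\eps$, its expected number of queries on some such $g$ is at least
\[
c_d\,\eps^{-\frac12+\frac4{d+3}},
\]
where $c_d>0$ depends only on $d$.
\end{theorem}

The proof is in Appendix~\ref{X:lower}. The hard instances have a constraint on the verge of becoming active, where $\mu^\star$ depends on $g$ in a non-differentiable way. No bound of the form $F(d,n,C,\Lambda)\,\eps^{-p}$ with $p<1/2$ can therefore replace that of Theorem~\ref{T:main}, whatever the function $F$.

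\section{Conclusion}

For convex constrained sampling, the best exponent of $1/\eps$ in the expected query complexity that holds in all dimensions is $1/2$. Achieving it requires no constraint qualification, and exact feasibility is available with exponent $1$. These are oracle complexity results. The constants and logarithmic factors are not tuned for practice, and non-convex constraints are not covered. We leave open the best dependence on $n$ and $d$, and whether exact feasibility is compatible with exponent $1/2$.

\appendix

\section{Related work}

The closest work is~\cite{CKK}, from which we take the problem and its Lagrangian formulation. It builds on the continuous-time methods of~\cite{Liu}. Langevin-based stochastic approximation for maximum entropy models is analyzed in~\cite{SOUL}. More recently,~\cite{PDI} runs dual ascent inside a diffusion sampler with $T$ steps. Under Slater's condition, it obtains KL error $O(T^{-1/2})$, plus a bias term, relative to a sampler that knows the multiplier. For discrete distributions with a counting oracle,~\cite{SV} computes maximum entropy distributions without an interiority assumption. A stationary bias for a different primal-dual Langevin scheme appears in~\cite{Burger}. Proposition~\ref{T:duality} belongs to the theory of generalized information projections~\cite{Csiszar}.

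Several of our devices have a history.
\begin{itemize}
\item Optimizing $\hat Z$ is Monte Carlo maximum likelihood~\cite{GT}, and partial steps are used in~\cite{HHH}.
\item The weights in~\eqref{E:weights} are a form of exponential tilting~\cite{Efron}.
\item Carrying a rounding along a sequence of nearby distributions is standard in annealing~\cite{KV}. Samplers with better dependence on $d$ are also known~\cite{KV2}.
\item Algorithm~\ref{Al:lazy} combines the squeeze principle~\cite{Devroye}, randomized levels~\cite{RG}, and the idea of a linear Bernoulli factory~\cite{Huber}.
\item Lemma~\ref{L:leverage} adapts subsampling arguments for leverage scores and sensitivities~\cite{Cohen,MMWY}.
\item Hiding random signs in small bumps is a classical lower-bound technique, used for log-concave integration in~\cite{GLL}.
\end{itemize}

\section{Log-concave measures and empirical measures}\label{X:tools}

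We use three facts about an isotropic log-concave density $\mu$ on $\R^d$, from~\cite[Lemma~5.5, Thm.~5.14, Lemma~5.17]{LV}.
\begin{enumerate}
\item[(F1)] If $d=1$, then $\|\mu\|_\infty\le1$.
\item[(F2)] We have $2^{-7d}\le\|\mu\|_\infty\le2^{8d}d^{d/2}$, and $\mu(b)\ge2^{-3d-4}\|\mu\|_\infty$ for $\|b\|\le1/9$.
\item[(F3)] We have $\mu(\|x\|>t\sqrt d)\le e^{1-t}$ for $t>1$.
\end{enumerate}
In the coordinates of a frame, (F2) shows that $\{U\le\min U+10d\}$ contains the ball of radius $1/170$ about the origin. The second moment is at most $100(d+1)$. Rescaling gives the claim made in Section~\ref{S:background}.

Let $\mu,\mu'$ be log-concave with overlap $o=1-\TV(\mu,\mu')>0$. Let $s,s'$ be their standard deviations in a given direction. By Chebyshev's inequality, a slab of width $2s\sqrt{2/o}$ has $\mu$-mass at least $1-o/2$. It therefore has $\mu'$-mass at least $o/2$. Applying (F1) to the marginal of $\mu'$ gives
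\begin{equation}\label{E:sd}
s'\le6\,o^{-3/2}s .
\end{equation}

\begin{lemma}\label{L:frame}
Let $\mu,\mu'$ be log-concave with $\tau=\TV(\mu,\mu')\le4\sqrt\kappa$. With probability at least $1-e^{-\ell}$, the empirical mean and covariance of $d\ell^4$ independent samples from $\mu$ form a frame for $\mu'$.
\end{lemma}

\begin{proof}
Take $\mu$ isotropic and let $v=(1,x)$. By (F3), all samples satisfy $\|x\|\le5\ell\sqrt d$ except with probability $e^{-\ell}/2$. Truncating $vv^\top$ to this event changes its mean $\mathrm I$ by $O(d\ell^2e^{-5\ell})$. Apply the matrix Chernoff bound~\cite[Thm.~1.1]{Tropp} to these $d\ell^4$ positive semidefinite matrices of norm $O(d\ell^2)$. Their average is within $10^{-3}$ of $\mathrm I$ except with probability $2(d+1)e^{-\Omega(\ell^2)}\le e^{-\ell}/2$. The empirical mean then has norm at most $10^{-3}$, and the empirical covariance is within a factor $2$ of $\mathrm I$.

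By~\eqref{E:sd}, $s/7\le s'\le7s$ in every direction, which gives the covariance condition. Let $\bar x,\bar x'$ be the means in that direction. A maximal coupling and the Cauchy--Schwarz inequality give $|\bar x-\bar x'|\le\sqrt\tau(s+s')+\tau|\bar x-\bar x'|$. So the empirical mean is within $(9\sqrt\tau+0.007)s'\le s'/20$ of $\bar x'$.
\end{proof}

\begin{lemma}\label{L:geometry}
Let $\theta\in\Theta$ satisfy $Z(\theta)\le e^{2C}$. Then $\min U_\theta\ge-B$ and $\mu_\theta(U_\theta>B)\le e^{-\ell}$. Translating $\mu_\theta$ by a vector in $[0,e^{-B}]^d$ changes it by at most $e^{-\ell}$ in total variation.
\end{lemma}

\begin{proof}
We have $\int\sqrt{\pi\mu_\theta}=Z(\theta/2)/\sqrt{Z(\theta)}\ge e^{-2C}$. By the Cauchy--Schwarz inequality, the overlap of $\pi$ and $\mu_\theta$ is at least $e^{-4C}/2$. By~\eqref{E:sd}, the logarithms of the eigenvalues of $\Sigma_{\mu_\theta}$ are $O(C+\Lambda)$ in absolute value. Hence (F2) gives $|\log\|\mu_\theta\|_\infty|=O(B/\ell)$. Since
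\begin{equation}\label{E:density}
U_\theta=-\log\mu_\theta+\log\pi(0)-\log Z(\theta),
\end{equation}
we obtain $|\min U_\theta|\le B/2$.

Let $V=U_\theta-\min U_\theta$ vanish at $x^*$. Convexity gives $V((x+x^*)/2)\le V(x)/2$, so $\int e^{-V/2}\le2^d\int e^{-V}$. By Markov's inequality, $\mu_\theta(U_\theta>B)\le2^de^{-B/4}\le e^{-\ell}$.

Finally, let $X$ have an isotropic log-concave density $\mu$, and let $\|b\|\le1/9$ and $0<t\le1/2$. By (F2),
\[
\mu((1-t)x+tb)\ge\mu(x)^{1-t}\mu(b)^t\ge2^{-(3d+4)t}\mu(x).
\]
So $(1-t)X+tb$ has density at most $e^{O(dt)}\mu$, and its law is within $O(dt)$ of $\mu$. Using this for $b$ and for $0$ shows that the law of $X+tb$ is within $O(dt)$ of $\mu$. In the isotropic coordinates of $\mu_\theta$, our translation has norm at most $\sqrt d\,e^{-B+O(C+\Lambda)}$. This proves the last claim.
\end{proof}

For a batch at $\theta$, write $\E_\theta$ for expectation under $\mu_\theta$ and $\hE$ for the batch average. Put $\psi(y)=\min(e^{-y},2)-1$.

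\begin{lemma}\label{L:vc}
Let $e^{-\ell}\le\gamma\le\ell^{-4}$. An ideal batch of size $N(\gamma)$ is good with probability at least $1-e^{-\ell}$. For a good batch, every $Y=u^\top\phi$, and every monotone $\varphi:\R\to[0,1]$,
\begin{align}
\E_\theta\,\varphi(Y)&\le2\,\hE\,\varphi(Y)+2\gamma,\label{E:factor}\\
\E_\theta\,\psi(Y)&\le\tfrac12\big(\hE\,e^{-2Y}-1\big)+3\gamma\ell .\label{E:offset}
\end{align}
Both inequalities also hold with $\E_\theta$ and $\hE$ exchanged.
\end{lemma}

\begin{proof}
We use the relative Vapnik--Chervonenkis inequalities~\cite[Thm.~5.1]{BBL}. Consider a class of sets with growth function $\Pi$, true masses $p$, and empirical masses $\hat p$. Each of the events $\sup(p-\hat p)/\sqrt p>\sqrt\gamma$ and $\sup(\hat p-p)/\sqrt{\hat p}>\sqrt\gamma$ has probability at most $4\Pi(2N)e^{-N\gamma/4}$. Outside these events, $|\sqrt p-\sqrt{\hat p}|\le\sqrt\gamma$. For half-spaces, $\Pi(2N)\le(2N+1)^{n+1}\le e^{8n\ell}$, while $N\gamma/4\ge10n\ell$. This proves the first claim.

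Condition~\eqref{E:good} gives $p\le2\hat p+2\gamma$. Integrating over the level sets of $\varphi(Y)$ yields~\eqref{E:factor}. It also gives, for $t\ge0$,
\[
|p-\hat p|\le2\sqrt{\gamma\hat p}+\gamma\le(t+\gamma)\hat p+\frac{\gamma}{t+\gamma}+\gamma .
\]
Apply this to $\{\psi(Y)>t\}$ and $\{\psi(Y)<-t\}$, and integrate over $t\in[0,1]$. We get
\[
\E_\theta\psi(Y)-\hE\psi(Y)\le\tfrac12\hE\psi(Y)^2+3\gamma+2\gamma\log(1+1/\gamma)\le\tfrac12\hE\psi(Y)^2+3\gamma\ell .
\]
Since $\psi(y)+\psi(y)^2/2\le(e^{-2y}-1)/2$, this proves~\eqref{E:offset}. The exchanged versions follow because~\eqref{E:good} is symmetric.
\end{proof}

\section{Proofs from Section~\ref{S:dual}}\label{X:dual}

The proof of Proposition~\ref{T:dual} rests on a one-step estimate, which we prove afterwards.

\begin{lemma}\label{L:step}
Let $Z(\theta)<\infty$ and $e^{-\ell}\le\gamma\le\ell^{-4}$. For a good batch of size $N(\gamma)$ at $\theta$, the point $\theta^+=\theta+\alpha\hat u\in\Theta$ satisfies
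\[
Z(\theta^+)\le Z(\theta)\,(1-a\hat G+4\gamma\ell)
\qquad\text{and}\qquad
\TV(\mu_\theta,\mu_{\theta^+})\le4\sqrt\kappa .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{T:dual}]
The call count follows from $K_1=O(C\ell)$ and $K_2=O(\ell^2)$. As long as the batches are good, Lemma~\ref{L:step} gives $Z(\theta_k)\le(1+4\ell^{-3})^K\le e^{2C}$. By Lemmas~\ref{L:frame}, \ref{L:vc}, and~\ref{L:step}, property~(i) fails with probability at most $2(K+1)e^{-\ell}$.

Let $\Delta_k=\Delta(\theta_k)$, and let $\chi_k$ indicate that the batches at steps $0,\dots,k-1$ are good. Products with $\chi_k$ are zero when $\chi_k=0$. Condition on the history $\mathcal F_k$ before step $k$, and suppose $\chi_k=1$. For fixed $u$, the mean of $\hat Z(u)$ is $Z(\theta_k+u)/Z(\theta_k)$. Therefore
\[
\E[\hat G\mid\mathcal F_k]\ge1-\frac{Z^\star}{Z(\theta_k)}=\frac{\Delta_k}{1+\Delta_k}.
\]
Restricting to a good batch lowers this mean by at most $e^{-\ell}$. Put $\rho_k=5\ell^{-3}$ for $k<K_1$ and $\rho_k=\rho=5\gamma\ell$ otherwise, so that $\rho_k\le a/4$. Lemma~\ref{L:step} now gives
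\begin{equation}\label{E:recursion}
\E[\chi_{k+1}\Delta_{k+1}\mid\mathcal F_k]
\le\chi_k\big[(1-a)\Delta_k+\rho_k(1+\Delta_k)\big]
\le\chi_k\big[(1-\tfrac34a)\Delta_k+\rho_k\big].
\end{equation}
Since $\Delta_0\le e^C$, we get $\E[\chi_{K_1}\Delta_{K_1}]\le e^{-2C}+1/3\le1$.

For $k\ge K_1$ and $\Delta_k\ge4\rho/a$, the last bracket in~\eqref{E:recursion} is at most $(1-a/2)\Delta_k$. Consider the event that $\chi_K=1$ and $\Delta_k\ge4\rho/a$ for all $K_1\le k\le K$. By iteration and Markov's inequality, its probability is at most $e^{-aK_2/2}a/(4\rho)\le e^{-\ell}$.

Outside this event, and when (i) holds, $\Delta_k<4\rho/a$ for some $k\ge K_1$. Then Lemma~\ref{L:step} gives
\[
1+\Delta_K\le(1+4\rho/a)(1+\rho)^{K_2}=1+O(\gamma\ell^3)\le1+\gamma\ell^4 .
\]
Finally, apply Lemma~\ref{L:step} to the returned batch and use $Z(\theta^+)\ge Z^\star$. This gives $a\hat G\le\Delta_K+4\gamma\ell$, so $\hat G=O(\gamma\ell^5)$.
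\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:step}]
Let $Y=\hat u^\top\phi$. Minimality of $\|\hat u\|$ implies $\hat Z(\hat u/2)\ge1-\kappa$. Hence
\begin{equation}\label{E:anchor}
\hE(1-e^{-Y/2})^2=1-2\hat Z(\hat u/2)+\hat Z(\hat u)\le2\kappa .
\end{equation}
Define
\[
F(s)=\E_\theta\min(1,e^{s-Y})\ \propto\ \int\exp\big(-\max\{U_\theta(x),\,U_{\theta+\hat u}(x)-s\}\big)\,dx .
\]
The maximum is jointly convex in $(x,s)$, because $\theta$ and $\theta+\hat u$ lie in $\Theta$. Marginals of log-concave functions are log-concave~\cite{Prekopa}, so $\log F$ is concave.

By~\eqref{E:factor}, \eqref{E:anchor}, and $[1-e^{-y}]_+\le2|1-e^{-y/2}|$,
\[
1-F(0)\le4\sqrt{2\kappa}+2\gamma\le\tfrac12,\qquad
F(\log\gamma)\le2\gamma\hat Z(\hat u)+2\gamma\le4\gamma .
\]
The chord of $\log F$ over $[\log\gamma,0]$ thus has slope at least $\log(1/(8\gamma))/\log(1/\gamma)\ge1/2$. By concavity and $-\ell\le\log\gamma$,
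\[
\mu_\theta(Y\le-\ell-t)\le F(-\ell-t)\le4\gamma e^{-t/2}\qquad(t\ge0).
\]
Since $e^{\alpha\ell}\le2$, it follows that
\begin{equation}\label{E:tail}
\E_\theta[e^{-\alpha Y}-2]_+\le\int_0^\infty\alpha e^{\alpha(\ell+t)}\,4\gamma e^{-t/2}\,dt\le\gamma .
\end{equation}
Convexity of $\hat Z$ gives $\hat Z(2\alpha\hat u)\le1-2a\hat G$. Combining this with~\eqref{E:offset} for $\alpha Y$ and with~\eqref{E:tail},
\[
Z(\theta^+)/Z(\theta)=\E_\theta e^{-\alpha Y}\le1-a\hat G+3\gamma\ell+\gamma .
\]
For the second claim, note that $|\psi(\alpha y)|\le|1-e^{-y/2}|$. Apply~\eqref{E:factor} to the positive and negative parts of $\psi$ to obtain
\[
\TV(\mu_\theta,\mu_{\theta^+})\le\E_\theta|e^{-\alpha Y}-1|\le\E_\theta|\psi(\alpha Y)|+\gamma\le2\sqrt{2\kappa}+5\gamma\le4\sqrt\kappa .\qedhere
\]
\end{proof}

The next lemma passes from ideal runs to actual ones. When analyzing Algorithm~\ref{Al:lazy}, we regard all ideal levels as generated in advance and revealed when needed.

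\begin{lemma}\label{L:actual}
The following hold for Algorithms~\ref{Al:lazy} and~\ref{Al:exact}.
\begin{enumerate}
\item[(i)] An actual and an ideal attempt can be coupled so that, with probability at least $1-e^{-\ell/3}$, all ideal runs are successful, no call to $\Draw$ aborts, and both attempts receive the same points.
\item[(ii)] The expected number of evaluations in an attempt is $O(Q)$ times its expected number of calls to $\Draw$.
\item[(iii)] Suppose an attempt returns a point $X$ throughout an event $\mathcal E$ of probability $p_1\ge1-e^{-\ell/4}$. Let $\zeta_1$ be the law of $X$ given $\mathcal E$. Let $\zeta_2$ be its law given that a point is returned and $\mathcal E$ fails. If $\mu^\circ$ is a bounded density with $\E_{\zeta_2}[-\log\mu^\circ]\le e^{\ell/10}$, then
\[
\KL(\hat\mu\|\mu^\circ)\le\KL(\zeta_1\|\mu^\circ)+\eps/4 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
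Even if it computes every level, an attempt makes at most $T\le e^{\ell/10}$ calls.

(i) Couple the calls one at a time. Suppose the histories agree, the frame is valid, and $Z(\theta)\le e^{2C}$. Ignoring the evaluation limit, the perturbed output is within $2e^{-\ell}$ of $\mu_\theta$ by Lemma~\ref{L:geometry}. With Proposition~\ref{T:dual}, the probability of a disagreement or of an unsuccessful ideal run is at most $5Te^{-\ell}$. In each such call, the limit is exceeded with probability at most $e^{-\ell/2}$ by Markov's inequality. The ideal point has $U_\theta>B$ with probability at most $e^{-\ell}$. A union bound gives (i).

(ii) A call with a valid frame has conditional expected cost at most $Q+1$. A call without one occurs with probability at most $5Te^{-\ell}$. Such calls contribute $O(Te^{-\ell}\cdot Te^{\ell/2}Q)=O(Q)$ in total.

(iii) Let $p_2\le e^{-\ell/4}$ be the probability of returning outside $\mathcal E$. We may assume $p_2>0$. The returned point is one of at most $T$ perturbed points, each with density at most $e^{dB}$. Hence $\zeta_2$ has density at most $Te^{dB}/p_2$, and
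\[
\KL(\zeta_2\|\mu^\circ)\le\log(1/p_2)+3e^{\ell/10}.
\]
Since $\hat\mu=(p_1\zeta_1+p_2\zeta_2)/(p_1+p_2)$, convexity bounds $\KL(\hat\mu\|\mu^\circ)$ by $\KL(\zeta_1\|\mu^\circ)+2p_2\KL(\zeta_2\|\mu^\circ)$. The last term is $O(e^{-3\ell/20})\le\eps/4$.
\end{proof}

\section{Proofs from Section~\ref{S:lazy}}\label{X:lazy}

We first state the properties of the envelope and deduce the theorem from them.

\begin{lemma}\label{L:envelope}
Consider a run of Algorithm~\ref{Al:dual} with resolution $\gamma$, output $\theta$, and envelope $\ur$. Fix $\theta'\in\Theta$ with $\Delta(\theta')\le\gamma\ell^4$.
\begin{enumerate}
\item[(i)] With probability at most $e^{-\ell}$, an ideal run is successful and $\ur\le r_{\theta'}$ fails somewhere.
\item[(ii)] A successful ideal run satisfies $\E_\theta(1-\ur/r_\theta)^2\le n\gamma\ell^8$.
\item[(iii)] In every actual run that does not abort, $\ur(x)>0$ implies $U_{\theta'}(x)\le3B/\gamma$.
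\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Fix $\theta^\circ\in\Theta$ with $\Delta(\theta^\circ)\le\gamma_L$, and write $r^\circ=r_{\theta^\circ}$ and $\mu^\circ=\mu_{\theta^\circ}$. We show that $\KL(\hat\mu\|\mu^\circ)\le\eps$. Put $\omega_j=2^{-j}/\ell$, so that $\omega_j^2=n\gamma_j\ell^8$.

\medskip\noindent\textbf{(a) The regions are nested.}
Call the ideal levels \emph{regular} if they are all successful and
\[
\ur_i\le r_j\quad\text{and}\quad\ur_i\le r^\circ\qquad\text{for all }0\le i\le j\le L .
\]
The levels are independent, and a successful level $j>i$ has $\Delta(\theta^{(j)})\le\gamma_i\ell^4$. By Lemma~\ref{L:envelope}(i), the levels are successful but not regular with probability at most $(L+1)^2e^{-\ell}$.

Condition on regular levels. Then $b_j=\max_{i\le j}\ur_i$, so $A_0\subseteq\dots\subseteq A_L$. Let $|\cdot|$ denote the product of $\pi$ and Lebesgue measure, and let ``uniform'' refer to this measure. By Lemma~\ref{L:envelope}(ii),
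\begin{equation}\label{E:mass}
(1-\omega_j)Z^\star\le(1-\omega_j)Z(\theta^{(j)})\le|A_j|\le Z(\theta^{(j)})\le(1+\omega_j)Z^\star .
\end{equation}
Therefore $q_j=1-|A_{j-1}|/|A_j|\le\omega_{j-1}+\omega_j=3\omega_j$.

\medskip\noindent\textbf{(b) The output is nearly uniform on $A_L$.}
By~\eqref{E:mass}, an ideal call to $\Point(j)$ aborts with probability at most $\omega_j^\ell\le e^{-\ell}$. Without the limit on trials, it returns a uniform point of $A_j$. We analyze this unlimited version and account for the aborts in step (d).

Suppose stage $j$ is not skipped, and let $R$ be the number of its points outside $A_{j-1}$. Then $R$ is binomial with mean $\ell2^jq_j\le3$, so $\Pr[R>\ell]\le(3e/\ell)^\ell\le e^{-\ell}$. Once reached, stage $j$ therefore returns with probability
\[
2^{-j}\,\frac{\E\min(R,\ell)}{\ell}\in[q_j-e^{-\ell},\,q_j].
\]
The returned point is uniform on $A_j\setminus A_{j-1}$, because its selection depends only on which points fall in that set. The uniform law on $A_j$ is the mixture of those on $A_j\setminus A_{j-1}$ and on $A_{j-1}$, with weights $q_j$ and $1-q_j$. By induction on $j$, the output is within $Le^{-\ell}$ in total variation of
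\[
\zeta=b_L\,\pi/|A_L| .
\]

\medskip\noindent\textbf{(c) The law $\zeta$ is accurate.}
Let $v=b_L/r^\circ\in[0,1]$. By~\eqref{E:mass}, $\E_{\mu^\circ}v\ge1/2$. Using $\ur_L\le b_L\le r^\circ$,
\[
\chi^2(\zeta\|\mu^\circ)=\frac{\operatorname{Var}_{\mu^\circ}v}{(\E_{\mu^\circ}v)^2}
\le4\,\E_{\mu^\circ}(1-v)^2
\le16\,\E_{\mu^\circ}(1-\sqrt v)^2
\le\frac{16}{Z^\star}\,\E_\pi\big(\sqrt{r^\circ}-\sqrt{\ur_L}\big)^2 .
\]
Insert $\sqrt{r_L}$, and apply~\eqref{E:mid} and Lemma~\ref{L:envelope}(ii). This gives
\[
\chi^2(\zeta\|\mu^\circ)\le32\big(\Delta(\theta^\circ)+\Delta(\theta^{(L)})+2\omega_L^2\big)\le128\,\omega_L^2\le\eps/2 .
\]

\medskip\noindent\textbf{(d) The actual algorithm.}
Combine Lemma~\ref{L:actual}(i) with steps (a) and (b). There is a coupling and an event $\mathcal E$, of probability $p_1\ge1-e^{-\ell/4}$, on which the ideal levels are regular and the actual attempt returns a point $X'$. Here $X'$ has conditional law $\zeta$ given regular levels. Thus $\zeta_1\le\E[\zeta\,\mathbf 1_{\rm regular}]/p_1$ as measures. By Jensen's inequality and step (c),
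\[
\KL(\zeta_1\|\mu^\circ)\le\log\E_{\mu^\circ}\Big(\frac{d\zeta_1}{d\mu^\circ}\Big)^2\le\log\frac{1+\eps/2}{p_1^2}\le\frac{3\eps}4 .
\]
Any point $x$ returned by an actual attempt has $\ur_i(x)>0$ for some computed level $i$. By Lemma~\ref{L:envelope}(iii) and~\eqref{E:density},
\[
-\log\mu^\circ(x)\le3B/\gamma_L+\Lambda+1\le e^{\ell/10}.
\]
Lemma~\ref{L:actual}(iii) now gives $\KL(\hat\mu\|\mu^\circ)\le\eps$.

If $f$ is $m$-strongly convex, so is $U_{\theta^\circ}$. Talagrand's inequality then gives $\frac m2W_2^2(\hat\mu,\mu^\circ)\le\KL(\hat\mu\|\mu^\circ)\le\eps$. The law $\hat\mu$ does not depend on $\theta^\circ$. Let $\Delta(\theta^\circ)\to0$, and use Proposition~\ref{T:duality} and the lower semicontinuity of $\KL$ and $W_2$. This proves both accuracy claims.

\medskip\noindent\textbf{(e) Cost.}
Level $j$ is computed with probability at most $2^{1-j}$, and it takes $O((n+d)C\ell^6+n^2\ell^{13}4^j)$ calls. The calls made by $\Point$ number $O(L\ell^2)$ in expectation. Sum over $j$ and use $2^L\le2/\sqrt\eps$. In expectation, an attempt computes $O(1)$ levels and makes $O((n+d)C\ell^6+n^2\ell^{13}/\sqrt\eps)$ calls. Attempts are independent and return with probability at least $1/2$. Wald's identity and Lemma~\ref{L:actual}(ii) complete the proof.
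\end{proof}

To prove Lemma~\ref{L:envelope}, we need to move a supremum inside an expectation.

\begin{lemma}\label{L:leverage}
Let $v$ be a random vector in $\R^n$, let $\mathcal S\subseteq\R^n$, and let $\beta>0$. If $\E\min\{(u^\top v)^2,1\}\le\beta$ for all $u\in\mathcal S$, then
\[
\E\sup_{u\in\mathcal S}\min\{(u^\top v)^2,1\}\le8n\beta .
\]
\end{lemma}

\begin{proof}
Let $M=\lfloor1/(2\beta)\rfloor$, and let $v_0,\dots,v_M$ be independent copies of $v$. Define the leverage scores
\[
\tau_i=\sup_{u\in\R^n}\frac{(u^\top v_i)^2}{\sum_{k=0}^M(u^\top v_k)^2},\qquad\text{with }0/0=0 .
\]
They are the diagonal entries of an orthogonal projection of rank at most $n$. By symmetry, $\E\tau_0\le n/(M+1)\le2n\beta$.

Fix $v_0$ and $u\in\mathcal S$, and put $y=u^\top v_0$. By Markov's inequality, $\sum_{k\ge1}\min\{(u^\top v_k)^2,1\}<1$ with probability at least $1/2$. On this event no term is truncated, so $\tau_0\ge y^2/(1+y^2)$. Hence $\E[\tau_0\mid v_0]\ge\frac14\min(y^2,1)$. Take the supremum over $u\in\mathcal S$, and then the expectation over $v_0$.
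\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:envelope}]
(i) Condition on $\theta$, with $Z(\theta)<\infty$. Let $u=\theta'-\theta$ and $Y=u^\top\phi$. Then
\[
\E_\theta e^{-Y}=Z(\theta')/Z(\theta)\le1+\gamma\ell^4\le2 .
\]
By Markov's inequality, all batch points have $e^{-\alpha Y}\le2$, except with probability $2N2^{-8\ell}\le e^{-\ell}$. Suppose this holds and the batch is good. The exchanged form of~\eqref{E:offset} and convexity give
\[
\hat Z(\alpha u)=1+\hE\psi(\alpha Y)\le1+\tfrac12\big(\E_\theta e^{-2\alpha Y}-1\big)+3\gamma\ell\le1+\alpha\gamma\ell^4+3\gamma\ell\le1+\gamma\ell^4 .
\]
So $\alpha u\in\mathcal S$, and $Y\le\sigma/\alpha$ everywhere. Hence $r_{\theta'}=r_\theta e^{-Y}\ge r_\theta[1-\sigma/\alpha]_+\ge\ur$.

(ii) For $u\in\mathcal S$ and $Y=u^\top\phi$,
\[
\hE(1-e^{-Y/2})^2=1-2\hat Z(u/2)+\hat Z(u)\le2\hat G+\gamma\ell^4=O(\gamma\ell^5).
\]
We have $\min(y^2,1)\le7(1-e^{-y/2})^2$. Also, $\min(y^2,1)$ is a sum of two monotone functions with values in $[0,1]$. So~\eqref{E:factor} gives $\E_\theta\min(Y^2,1)=O(\gamma\ell^5)$, uniformly over $\mathcal S$. Lemma~\ref{L:leverage} yields $\E_\theta\min(\sigma^2,1)=O(n\gamma\ell^5)$. With Lemma~\ref{L:geometry},
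\[
\E_\theta(1-\ur/r_\theta)^2\le\alpha^{-2}\,\E_\theta\min(\sigma^2,1)+e^{-\ell}=O(n\gamma\ell^7)\le n\gamma\ell^8 .
\]

(iii) Let $u=\theta'-\theta$ and $Y=u^\top\phi=U_{\theta'}-U_\theta$. We have $U_\theta\le B$ on the batch, and $U_{\theta'}\ge-B$ by Lemma~\ref{L:geometry}. So $Y\ge-2B$ on the batch. For $t=\gamma/(2B)$, this gives $\hat Z(tu)\le e^\gamma$, and thus $tu\in\mathcal S$. If $\ur(x)>0$, then $U_\theta(x)\le B$ and $tY(x)\le\sigma(x)<1$. Hence $U_{\theta'}(x)\le B+2B/\gamma\le3B/\gamma$.
\end{proof}

\section{Proofs from Section~\ref{S:exact}}\label{X:exact}

\begin{proof}[Proof of Theorem~\ref{T:exact}]
We first prove, without using Proposition~\ref{T:duality}, that
\begin{equation}\label{E:primal}
\hat\mu\text{ is feasible}\qquad\text{and}\qquad\KL(\hat\mu\|\pi)\le-\log Z^\star+\eps .
\end{equation}
The simplex is compact, so the minimax theorem and the Gibbs variational formula give
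\[
\hat D=\sup_{\theta'\in\Theta}\min_w\Big\{\sum_sw_s\log(Nw_s)+(\theta'-\theta)^\top\sum_sw_s\phi(x_s)\Big\}=-\log(1-\hat G).
\]
Let $\mathcal E$ be the event in Lemma~\ref{L:actual}(i) and let $p_1$ be its probability. This event is determined before the final index is drawn. On $\mathcal E$ we have $\hat G=O(\eps/\ell)$, so the attempt returns a point.

Let $\varphi$ be bounded and measurable. The Gibbs formula for $\varphi+\theta^\top\phi$ gives
\[
\sum_sw_s\varphi(x_s)\le\hat D+\log\Big(\frac1N\sum_s\frac{e^{\varphi(x_s)}}{r_\theta(x_s)}\Big).
\]
In the ideal run, the last average has conditional mean $\E_\pi[e^\varphi]/Z(\theta)\le\E_\pi[e^\varphi]/Z^\star$ given $\theta$. Jensen's inequality, conditionally on $\mathcal E$, therefore gives
\[
\E_{\zeta_1}[\varphi]\le\frac\eps2+\log\frac{\E_\pi[e^\varphi]}{Z^\star p_1}.
\]
By the Donsker--Varadhan formula, $\KL(\zeta_1\|\pi)\le-\log Z^\star+3\eps/4$.

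Whenever an actual attempt returns, $\sum_sw_s\log(Nw_s)\ge0$ implies
\[
\sum_sw_sf(x_s)=\sum_sw_sU_\theta(x_s)-\theta^\top\sum_sw_s\phi(x_s)\le B+\hat D\le B+1 .
\]
So $\E_{\zeta_2}[-\log\pi]\le B+1+\Lambda$. Lemma~\ref{L:actual}(iii) with $\mu^\circ=\pi$ gives the KL bound in~\eqref{E:primal}.

Since $\pi$ has an exponential moment, finiteness of $\KL(\hat\mu\|\pi)$ implies $\E_{\hat\mu}\|x\|<\infty$. Convex functions have affine minorants, so $h$ and the negative parts of the $g_i$ are $\hat\mu$-integrable. We may therefore average the constraints of~\eqref{E:weights} over the accepted batch. This gives $\E_{\hat\mu}[g]\le0$ and $\E_{\hat\mu}[h]=0$, and proves~\eqref{E:primal}.

By~\eqref{E:weak} and~\eqref{E:primal}, $\KL(\hat\mu\|\mu_{\theta'})\le\eps+\log(1+\Delta(\theta'))$ whenever $\theta'\in\Theta$ has $Z(\theta')<\infty$. The remaining accuracy claims follow from Proposition~\ref{T:duality}, Talagrand's inequality, and lower semicontinuity as $\Delta(\theta')\to0$. The cost follows from Proposition~\ref{T:dual}, Lemma~\ref{L:actual}(ii), and Wald's identity.
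\end{proof}

\section{Proofs from Section~\ref{S:duality}}\label{X:duality}

\begin{proof}[Proof of Proposition~\ref{T:duality}]
By~\eqref{E:mid}, $\sqrt{r_\theta}$ converges in $L^2(\pi)$ as $\Delta(\theta)\to0$. Hence $\mu_\theta$ converges in total variation to some $\mu^\infty$. This limit of log-concave laws is log-concave. By~\eqref{E:weak} and lower semicontinuity, every feasible $\mu$ satisfies
\begin{equation}\label{E:pyth}
\KL(\mu\|\mu^\infty)\le\KL(\mu\|\pi)+\log Z^\star .
\end{equation}
A frame for $\pi$ and a constant $\Lambda$ always exist, so~\eqref{E:primal} provides a feasible law $\hat\mu_\eps$ for every $\eps$. Consequently the infimum in~\eqref{P} equals $-\log Z^\star$, and $\KL(\hat\mu_\eps\|\mu^\infty)\le\eps$.

For $v\in\R^d$ and small $t>0$,
\[
t\,\E_{\hat\mu_\eps}[v^\top x]\le\eps+\log\E_{\mu^\infty}e^{tv^\top x}<\infty .
\]
Let $\eps\to0$ and then $t\to0$, for both $v$ and $-v$. This shows that the means of $\hat\mu_\eps$ converge to the mean of $\mu^\infty$. Thus $\E_{\mu^\infty}[h]=0$. Each $g_i$ is an affine function plus a nonnegative continuous one, so Fatou's lemma gives $\E_{\mu^\infty}[g_i]\le0$.

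Lower semicontinuity gives $\KL(\mu^\infty\|\pi)\le-\log Z^\star$. So $\mu^\infty$ solves~\eqref{P}, and by~\eqref{E:pyth} it is the only solution.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{T:bias}]
Let $V(x,\lambda)=x^2+x\lambda+\lambda^2\ge(x^2+\lambda^2)/2$. Put $x'=(1-\eta)x_k-\eta\lambda_k$ and $\lambda'=\lambda_k+\eta x_k$. Expanding gives
\[
V(x',\lambda')=(1-\eta+\eta^2)\,V(x_k,\lambda_k).
\]
If $\lambda'<0$, then $x_k<0$ and $x'<0$, so $V(x',0)\le V(x',\lambda')$. Hence
\[
\E V(x_{k+1},\lambda_{k+1})\le(1-\eta/2)\,\E V(x_k,\lambda_k)+2\eta .
\]
By induction, $\E V(x_k,\lambda_k)\le4$. This proves the moment bound.

Let $w_k=W_1(\mathrm{Law}(x_k),\pi)$ and $\bar w_K=\frac1K\sum_{k=1}^Kw_k$. Telescoping the identity $\E x_{k+1}-\E x_k=-\eta(\E x_k+\E\lambda_k)$ gives, as $K\to\infty$,
\begin{equation}\label{E:avg}
\frac1K\sum_{k=1}^K\E\lambda_k\le\bar w_K+o(1).
\end{equation}
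Choose an integer $p$ with $t=p\eta\in[1/200,1/100]$. For $0\le i<p$, the moment bound gives $\E|x_{k+i}-x_k|\le4t+\sqrt{2t}<0.19$. Also, $\lambda_{k+p}\ge[\eta\sum_{i=0}^{p-1}x_{k+i}]_+$ and $\E[x_k]_+\ge0.39-w_k$. Therefore
\[
\E\lambda_{k+p}\ge t\,(0.2-w_k).
\]
Together with~\eqref{E:avg}, this gives $\liminf_K\bar w_K\ge0.2t/(1+t)>1/1100$. Talagrand's inequality gives $\KL(\mathrm{Law}(x_k)\|\pi)\ge w_k^2/2$, and Jensen's inequality concludes the proof.
\end{proof}

\section{Proof from Section~\ref{S:lower}}\label{X:lower}

\begin{proof}[Proof of Theorem~\ref{T:lower}]
Let $D=d-1$ and write $x=(y,z)\in\R\times\R^D$. In this proof, constants depend only on $d$. Fix a smooth nonzero $\varphi:\R^D\to[0,1]$, compactly supported in $(0,1)^D$, with $\|\nabla^2\varphi\|\le1$. For an integer $k\ge1$ and signs $\xi_c\in\{\pm1\}$ indexed by $c\in\{0,\dots,k-1\}^D$, define
\[
g_\xi(y,z)=y+\|z\|^2-D+k^{-2}\sum_c\xi_c\,\varphi(kz-c).
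\]
The bumps have disjoint supports, so $0\preceq\nabla^2g_\xi\preceq3\mathrm I$. We have $m_\xi:=\E_\pi g_\xi=\sum_c\xi_cv_c$ with weights $v_c\asymp k^{-2-D}$, and $|m_\xi|\le1$. Shifting $y$ shows that Slater's condition holds and that $P^\star\le1/2$.

\medskip\noindent\textbf{(a) The solution.}
Let $\lambda\in[0,1]$. Under $\mu_\lambda$, the coordinate $y$ is $\mathcal N(-\lambda,1)$ and independent of $z$. The density of $z$ is within a factor $e^2$ of $\mathcal N(0,\mathrm I/(1+2\lambda))$. Hence
\[
\frac{d}{d\lambda}\E_{\mu_\lambda}g_\xi=-\operatorname{Var}_{\mu_\lambda}g_\xi\in[-c',-1].
\]
So $\mu^\star=\mu_{\lambda^\star}$, where $[m_\xi]_+/c'\le\lambda^\star\le[m_\xi]_+$. Moreover, $\frac12-\mu^\star(y>0)\in[\lambda^\star/3,\lambda^\star/2]$.

Under $\Pr_q$, let the signs be independent with mean $q$. Put $\Psi(q)=\E_q[\frac12-\mu^\star(y>0)]$. For $s\in(0,1]$,
\begin{equation}\label{E:kink}
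\Psi(-s)\ge0,\qquad\Psi(s)\ge c_1sk^{-2},\qquad\Psi(0)\le(\E_0m_\xi^2)^{1/2}\le c_2k^{-2-D/2}.
\end{equation}

\medskip\noindent\textbf{(b) The algorithm.}
Suppose it makes at most $\bar M<\infty$ queries in expectation on every instance. The answer to a query depends on at most one sign, which we reveal to the algorithm. Let $M$ be the number of revealed signs. The likelihood ratio of the transcript under $\Pr_q$ with respect to $\Pr_0$ is $\prod_{c\ \rm revealed}(1+q\xi_c)$. By the AM--GM inequality,
\[
\tfrac12\prod_{c\ \rm revealed}(1+s\xi_c)+\tfrac12\prod_{c\ \rm revealed}(1-s\xi_c)\ge(1-s^2)^{M/2}\ge1-s^2M .
\]
Let $A$ be the event that the output has $y>0$. It follows that
\[
\tfrac12\big(\Pr\nolimits_s[A]+\Pr\nolimits_{-s}[A]\big)\ge\Pr\nolimits_0[A]-s^2\bar M .
\]
By Pinsker's inequality, $|\Pr_q[A]-\frac12+\Psi(q)|\le\tau:=\sqrt{\eps/2}$ for every $q$. Therefore
\[
s^2\bar M+2\tau\ge\tfrac12\big(\Psi(s)+\Psi(-s)\big)-\Psi(0).
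\]
Let $k$ be the largest integer with $c_2k^{-2-D/2}\ge4\tau$, and let $s=(4c_2/c_1)k^{-D/2}$. For small $\eps$, we have $s\le1$ and $k\asymp\eps^{-1/(D+4)}$. By~\eqref{E:kink}, $s^2\bar M\ge\frac12c_2k^{-2-D/2}$. Hence
\[
\bar M\gtrsim k^{D/2-2}\asymp\eps^{-\frac{D-4}{2(D+4)}}=\eps^{-\frac12+\frac4{d+3}}.\qedhere
\]
\end{proof}

\end{document}
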